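# Beating Greedy by a Constant for Submodular Maximization under p-Extendible System Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a non-negative monotone submodular function under a $p$-extendible system constraint, given value and independence oracles. This problem is solved once for each function in the second stage of two-stage submodular maximization under such constraints. The greedy ratio is $1/(p+1)$, while the known oracle hardness bound is $1-e^{-1/p}<1/(p+1/2)$. We prove that there is an absolute constant $c>0$ such that, for every fixed $p\ge2$, a randomized algorithm with expected polynomial running time has expected ratio $1/(p+1-c)$. Hence the best possible approximation factor is $p+1-\Theta(1)$. The constant $c$ is very small, and the degree of the polynomial is $O(p^2)$.

**Keywords:** Submodular maximization · Approximation algorithms · Independence system constraints

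## 1 Introduction

Many selection tasks, such as document summarization [11], ask for $\max_{S\in\mathcal I}f(S)$, where $f$ is monotone submodular and $\mathcal I$ is a family of feasible sets. We first review what is known for the common families.

Under a cardinality constraint, [13] proved the ratio $1-1/e$ for greedy, and [3] reached this ratio for every matroid. For the intersection of $p$ matroids, [8] proved the greedy ratio $1/(p+1)$. For $p\ge2$, [10] improved it to $1/(p+\epsilon)$ by local search. More recently, [7] obtained the factor $0.819p+O(\sqrt p)$; see also [14]. Improvements for $p$-exchange systems were given by [6,16]. All these constraints are $p$-extendible systems, a class introduced by [12]. On the whole class greedy still has ratio $1/(p+1)$, and [5] showed that no polynomial-time oracle algorithm has factor $(1-e^{-1/p})^{-1}-\epsilon$ for a constant $\epsilon>0$. The number $(1-e^{-1/p})^{-1}$ exceeds $p+1/2$, so at most one half can be saved from the greedy factor $p+1$. To our knowledge, no published algorithm saves anything on the whole class.

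The obstacle is visible in two-stage submodular maximization [1,15], where one chooses a small ground set and then maximizes several functions over it. Yang et al. [17] treated $p$-matroid constraints through an exchange map between independent sets. They observed that $p$-extendible systems offer no such map, and their ratio for this class depends on the rank. The improvements of [6,7,10,16] also rest on exchange structure, and [4] showed that single-insertion local search has ratio of order only $1/p^2$ on $p$-extendible systems.

We show that a constant, independent of $p$, can be saved without an exchange map. For each fixed $p\ge2$ we give a randomized $1/(p+1-c)$-approximation algorithm (Theorem 1) with expected polynomial running time (Theorem 2). By [5], this saving has the optimal order. We do not determine its optimal value.

The usual analysis of greedy maintains a part of the optimum that can still be added, and deletes $p$ of its elements for each pick. It is tight only when the remaining part already contains the value of each pick. We violate this in two ways. First, a deleted element may still be individually addable, and then a pick that overlaps with it brings new value. Second, if a pick blocks almost all of its $p$ deleted elements at once, they form a large addable set among the elements that it blocks. Adding any such set instead of the pick excludes nearly all the other blocked elements. A lookahead of bounded depth predicts which elements will be deleted, and online learning supplies substitutes for the unknown optimal elements.

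The maintained part of the optimum is standard [3,5]. We also use online gradient ascent [18] and planning by nested sampling [9]. Replacing one element by several of its neighbors is the idea of claw improvements [2].

Section 2 contains the preliminaries. Section 3 presents the algorithm and its analysis, and Section 4 concludes.

## 2 Preliminaries

Let $\Omega$ be a ground set of size $n$, and let $f:2^\Omega\to\mathbb R_+$ be monotone and submodular. We write $f(B\mid A)=f(A\cup B)-f(A)$, and $w(B)=\sum_{e\in B}w_e$ for a vector $w$. The value oracle accepts every subset of $\Omega$. We may assume that $f(\emptyset)=0$, that every singleton is independent, and that the optimum $\mathrm{OPT}$ is positive.

**Definition 1** [12]. *A down-closed family $\mathcal I$ is $p$-extendible if, whenever $A\subseteq B\in\mathcal I$, $e\notin A$ and $A+e\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+e\in\mathcal I$.*

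For $A\in\mathcal I$, let $F(A)=\{e\notin A:A+e\in\mathcal I\}$ be the set of *free* elements. An element is *closed* when it ceases to be free. The *level* of $A$ is $\theta(A)=\max_{e\in F(A)}f(e\mid A)$, or $0$ if no element is free. The level never increases as $A$ grows. A *greedy pick* is a free element attaining it, with ties broken by a fixed rule.

**Lemma 1.** *Let $A\subseteq A'\in\mathcal I$, $W\subseteq F(A)$ and $A\cup W\in\mathcal I$. There is $W'\subseteq W\cap F(A')$ with $A'\cup W'\in\mathcal I$ and $|W\setminus W'|\le p|A'\setminus A|$. In particular, $|W\setminus F(A')|\le p|A'\setminus A|$.*

*Proof.* Add the elements $e$ of $A'\setminus A$ one at a time. If $e\in W$, delete it from $W$. Otherwise apply Definition 1 with $B=A\cup W$. ∎

For $w\ge0$, we write $R\sim w$ when $R$ contains each $e$ independently with probability $1-\exp(-w_e)$. For all sets $B$ and $D$,

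$$\sum_{e\in D}w_e\,\mathbb E f\big(e\mid B\cup(R\cap D)\big)\le\mathbb E f(R\cap D\mid B).\tag{1}$$

Indeed, the marginal of $e$ vanishes when $e\in R$, and $w_e\exp(-w_e)\le1-\exp(-w_e)$. So the left side is at most $\mathbb E\sum_{e\in R\cap D}f(e\mid B\cup((R\cap D)-e))$, and submodularity gives (1).

**Lemma 2** [18]. *Consider $K$ rounds of projected online gradient ascent on $[0,B]^n$, with iterates $w^i$ and arbitrary, possibly adaptive, feedback vectors $g^i$ of norm at most $G$. With a suitable fixed step size, $\frac1K\sum_i\langle g^i,w-w^i\rangle\le BG\sqrt{n/K}$ for every $w\in[0,B]^n$.*

## 3 *P*-Extendible System Constraints

Let $\delta>0$ be a sufficiently small absolute constant. Throughout, $O(\cdot)$ hides constants that depend on neither $p$ nor $\delta$, except in statements about running time. Set

$$\rho=\delta^2,\quad\kappa=1+\delta^6,\quad\sigma=\delta^{11},\quad\varepsilon=\delta^{30},\quad\gamma=\varepsilon^2,\quad M=\delta^{-1/2},\quad M'=\delta^{-14},$$

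$$q=\lceil0.9p\rceil,\qquad T=\lceil6p^2/\gamma^3\rceil,\qquad k_0=T/\delta.$$

We first replace the instance by the direct sum of $\lceil k_0p^2/\delta^2\rceil$ copies, with the objectives added. The sum is $p$-extendible, and the best component of a solution has at least the same ratio. From now on $n$ refers to this instance, so

$$\theta(\emptyset)\le\frac{\delta^2}{k_0p^2}\,\mathrm{OPT}.\tag{2}$$

The precision of our estimates is $\xi=\varepsilon/(nT)$.

### 3.1 Algorithm

The algorithm performs many runs and returns the best solution. A run uses three vectors, which are updated between runs. The vector $y\in[0,1]^\Omega$ guides the lookahead. The vectors $x\in[0,M']^\Omega$ and $z\in[0,M]^\Omega$ give the rates of two kinds of extra picks. The state of a run consists of the solution $A$ and a set $Q$ of elements that have used their one chance to be offered.

**Algorithm 1.** One run

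1. Set $A\leftarrow\emptyset$ and $Q\leftarrow\emptyset$.
2. While $\theta(A)>0$, perform the following *phase*.
   - Set $\tau\leftarrow\theta(A)$. Simulate greedy while the level is at least $(1-\delta/p)\tau$, and let $k$ be the number of its picks.
   - If $k<k_0$, make these picks. If $k\ge k_0$, make them with probability $\rho$. In these cases the phase is *plain*.
   - Otherwise the phase is *exploring*. Set $h=\lceil\gamma\delta k\rceil$ and $\ell=\lceil2\delta k/T\rceil$. In each *stage* $t=1,\dots,T$, apply the action Sample with probability $\rho$, and the action Harvest otherwise.
3. Return $A$, which we denote by $A^*$.

Each phase adds an element, so there are at most $n$ phases. In an exploring phase,

$$\ell\le\gamma^2h/(2p^2).\tag{3}$$

**Actions.** Fix an exploring phase. There are five actions: Sample, Harvest, Start, Finish and Stop. The last three occur only in simulations. Suppose that an action begins at the state $(A_0,Q_0)$, and let $\theta=\theta(A_0)$.

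Stop ends the simulation. Finish does nothing if $\theta<\tau/2$. Otherwise it draws $\theta'$ uniformly from $[(1-\delta/p)\theta,\theta]$ and runs greedy while the level is at least $\theta'$.

The other three actions do nothing if $\theta<(1-3\delta/p)\tau$. Otherwise they simulate greedy while the level is at least $(1-\gamma/p)\theta$. If this gives fewer than $h$ picks, they make these picks, and the stage is *short*. If not, the stage is *full*, and $H$ is the set of the first $h$ picks. In a full stage, Sample draws $a_1,\dots,a_\ell$ independently and uniformly from $H$ and adds them. Harvest and Start are described below.

The *cost* of an action is the number of elements it adds, except that in a full Sample or Harvest all $\ell$ draws count, whether or not they are added. If the action ends with the solution $A'$, it *credits* the elements of $F(A_0)\setminus(F(A')\cup Q_0)$. Its *$w$-reward* is

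$$w(\text{credited elements})-\kappa p\cdot\text{cost}.$$

**Lookahead.** We define policies $\pi_{T+2},\dots,\pi_1$ backwards. The policy $\pi_{T+2}$ stops. At a given state, let $v_t(\alpha)$ be the expected total $y$-reward of the action $\alpha$ at time $t$, followed by $\pi_{t+1}$ unless $\alpha$ is Stop. The policy $\pi_t$ estimates these five numbers by simulation. It executes the action with the best estimate, using fresh randomness, and continues with $\pi_{t+1}$. Rewards are polynomially bounded. Thus, with polynomially many samples, the exact expected $y$-reward $v_t$ of $\pi_t$ satisfies

$$v_t\ge v_t(\alpha)-\xi\quad\text{for every action }\alpha.\tag{4}$$

**Harvest.** Consider a full stage at time $t$. The following experiment is only simulated: apply Sample at $(A_0,Q_0)$ with draws $a_1,\dots,a_\ell$, and then run $\pi_{t+1}$. Let $X$ be the set of all elements credited in the experiment, and let $\lambda$ be the cost of its $\pi_{t+1}$ part. Harvest reveals the experiment gradually. Let $\omega_0$ be empty, let $\omega_i=a_i$ for $1\le i\le\ell$, and let $\omega_{\ell+1}=(X,\lambda)$.

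Relative to the current solution $A$, a draw $a$ is *usable* if it is free and $f(a\mid A)\ge(1-2\gamma/p)\theta$. A free element $e$ is *eligible* if $f(e\mid A)\ge(1-\varepsilon/p)\theta$. Initially no element is marked and $U=\emptyset$.

**Algorithm 2.** Tick $i$

1. Draw $\omega_i$ given $\omega_0,\dots,\omega_{i-1}$. If $1\le i\le\ell$ and $a_i$ is usable, add $a_i$.
2. Estimate $\Pr[e\in X\mid\omega_0,\dots,\omega_i]$ for each unmarked $e\in F(A_0)\setminus Q_0$. Mark $e$ if the estimate is at least $1/2$.
3. Visit the newly marked elements in a fixed order. If $e$ is free at its turn, put it in $U$, and with probability $\sigma$ also in $Q$. If $e$ enters $Q$ and is eligible, it is *offered*, and it is added with probability $\varepsilon x_e/p$.

We take enough samples that, with probability at least $1-\xi/n$, the estimates in all main ticks (defined below) have error at most $1/6$. At tick $\ell+1$ they are exact.

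The *surprise* of a tick is the set of elements of $F(A_0)\setminus Q_0$ that are unmarked at its beginning and are closed during it. The tick is *heavy* if the $y$-weight of its surprise exceeds $12p$ times the number of elements it adds. Otherwise it is *light*.

For a usable $a$, let $N=F(A)\setminus F(A+a)$. We call $a$ *good* if $z(N)\le p/\varepsilon$. A *claw* is a set $P\subseteq N$ with $|P|=q$, $A\cup P\in\mathcal I$ and $f(P\mid A)\ge(1-\varepsilon/p)q\theta$. For a set $R$, define

$$J_R(P)=f\big(P\mid A\cup(R\cap F(A+a))\big)-f\big(P\mid A\cup(R\cap F(A))\big).$$

**Algorithm 3.** Harvest

Perform tick $0$. Then, for $i=1,\dots,\ell+1$, repeat the following random choice until its third option is taken.

- With probability $\rho$, perform a *replica*. Simulate tick $i$ with fresh randomness, and keep its picks if it is heavy. Do not retain its $\omega_i$, its marks, or its changes to $U$ and $Q$.
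- With probability $\rho$, perform a *probe*. Draw a fresh $a$ uniformly from $H$. If $i\le\ell$ and $a$ is good, do one of the following, each with probability $1/2$. The draw $a$ is not added as such.
  - Add at most one element, choosing each eligible $e\in N$ with probability $\varepsilon z_e/p$.
  - With probability $\varepsilon/p$, draw $R\sim z$ and add a claw maximizing $J_R$, if a claw exists.
- With probability $1-2\rho$, perform tick $i$.

Tick $0$ and the ticks of the third option are the *main ticks*. The action Start performs only tick $0$. Picks made in step 3 of a tick or in a probe are *optional*. Below, a *harvest* means a full Harvest stage of the actual run. For a harvest, let $G$ be the union of the sets $N$ of the good draws in its main ticks.

**Feedback.** After a run we form three feedback vectors. Coordinates that are not mentioned are zero.

For $x$, list the elements offered in the main ticks in order of time. They are distinct. Let $\theta_e$ be the value of $\theta$ in the stage that offered $e$. Draw $R\sim x$, and let $R_e$ consist of the elements of $R$ listed at or after $e$. Set

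$$g^x_e=f(e\mid A^*\cup R_e)-\theta_e/M'.$$

For $z$, let $A_j$ be the solution after $j$ picks, and put $F_j=F(A_j)$ and $N_j=F_{j-1}\setminus F_j$. The *price* of a greedy pick is its gain. The price of a pick in a full stage is the value $\theta$ of that stage. For $e\in N_j$, let $b(e)$ be the price of pick $j$. Call $e$ *exposed* if pick $j$ is a good draw of a main tick and $e$ is eligible at $A_{j-1}$. Draw $R\sim z$ and set

$$r(e)=f\big(e\mid A_{j-1}\cup(R\cap F_{j-1})\big),\qquad g^z_e=r(e)-\frac{b(e)}M-(M+1)\,b(e)\,\mathbf 1[e\text{ is not exposed}].$$

Elements that are never closed have $r(e)=b(e)=0$.

For $y$, consider an exploring phase. Let $\Delta(w)$ be the $w$-reward of one simulation of $\pi_1$ from its initial state, minus the $w$-reward of its actual stages followed by one simulated Finish. Define the affine function

$$\Psi(w)=\sum_{\text{harvests}}\Big(p\ell-w(G)-\frac7\rho\big(w(U\cap X)-\kappa p\lambda\big)\Big)-\frac7{\rho^2}\Delta(w).$$

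The vector $g^y$ is the gradient of $\sum\tau\Psi(w)$, summed over the exploring phases.

Each of $x,y,z$ is updated by its own online gradient ascent. Every feedback entry is at most $\mathrm{poly}(n)\,\theta(\emptyset)$ in absolute value. We perform enough runs to make the three bounds of Lemma 2 at most $\varepsilon\theta(\emptyset)$.

### 3.2 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every integer $p\ge2$, every $p$-extendible system and every non-negative monotone submodular function, the algorithm returns an independent set of expected value at least $\mathrm{OPT}/(p+1-c)$.*

Fix an optimal set $O$ and scale so that $f(O)=1$. Expectations are taken over the randomness and over a uniformly random run. Thus Lemma 2 gives $\mathbb E\langle g^x,w-x\rangle\le\varepsilon$ for each fixed $w$ in the box of $x$, and likewise for $y$ and $z$.

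Divide a run into *blocks*, each a single greedy pick or a full stage. The price of a block is the level at its beginning, so prices never increase. A greedy pick has cost $1$. Define

$$C=\sum_{\text{blocks}}\text{price}\cdot\text{cost},\qquad\Sigma=pC+f(A^*)-1,\qquad s=\frac p\varepsilon\,\mathbb E\Sigma.$$

*Proof of Theorem 1.* Every pick preserves independence. Suppose that

$$(p+1)\,\mathbb Ef(A^*)\le1+\gamma/p.\tag{5}$$

Under (5), Lemma 5 gives $s=O(\delta^{16})$ and Lemma 10 gives $s\ge\delta^2/20$. These contradict each other for small $\delta$. Hence $\mathbb Ef(A^*)>(1+\gamma/p)/(p+1)\ge1/(p+1-\gamma)$, and we take $c=\gamma$. ∎

The rest of the analysis proves these two bounds. Lemmas 5–10 assume (5).

#### Witnesses and slack

A *witness* for $A$ is a set $W\subseteq O\cap F(A)$ with $A\cup W\in\mathcal I$. We start with $W=O$. Outside harvests, we update $W$ after every pick by Lemma 1, using a fixed rule.

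For a harvest that starts with the witness $W$, we define two objects. The *running witness* is updated from $W$ after every pick. The *draw witness* $W^0$ is obtained from $W$ by applying Lemma 1 to $A_0\cup\{a_1,\dots,a_\ell\}$. It depends only on the initial data and the main draws. An independent fair coin, which exists only in the analysis, decides how we continue.

- On heads, we continue with the final running witness.
- On tails, we start from $W^0$ and the main draws that were added, and apply Lemma 1 to the remaining picks.

In both cases a block deletes at most $p\cdot\text{cost}$ elements from the witness. An element of $O$ is *loose* if it is free but outside the witness. Let $d(o)$ be the price of the block that deletes $o$, or $0$ if no block does. Then

$$f(o\mid A^*)\le b(o)\le d(o),\qquad\sum_{o\in O}d(o)\le pC.$$

Fix any order of $O$, and let $u(o)$ be the marginal of $o$ given $A^*$ and its predecessors. Then $f(P\mid A)\ge\sum_{o\in P}u(o)$ for all $P\subseteq O$ and $A\subseteq A^*$.

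**Lemma 3.** *For a block that changes $(A,W)$ to $(A',W')$, define its slack as $p\cdot\mathrm{price}\cdot\mathrm{cost}+f(A'\cup W')-f(A\cup W)$. The slacks sum to $\Sigma$, and each is at least $f(A'\mid A\cup W')$. Moreover,*

$$\sum_{o\in O}\big(d(o)-u(o)\big)+\sum_{\mathrm{blocks}}\mathrm{price}\cdot\big(p\cdot\mathrm{cost}-|W\setminus W'|\big)\le\Sigma,\tag{6}$$

*and all terms on the left are non-negative.*

*Proof.* The final level is zero, so the slacks telescope to $\Sigma$. We have

$$f(A'\cup W')-f(A\cup W)=f(A'\mid A\cup W')-f(W\setminus W'\mid A\cup W'),$$

and each deleted element has marginal at most the price. This proves the bound on each slack. The left side of (6) equals $pC-\sum_ou(o)$, and $\sum_ou(o)\ge1-f(A^*)$. ∎

Thus a pick $e$ made at the solution $A$ contributes at least $f(e\mid A\cup V)$ to $\Sigma$, for any set $V$ containing the final witness of its block.

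**Lemma 4.** *Fix a run and a list of distinct elements $e$, with sets $V_e\subseteq O$ that decrease along the list. Let $R\sim w$ be restricted to the list, and put $\Gamma=\sum_ew_ef(e\mid A^*\cup V_e)$. Order $O$ so that elements leaving the sets $V_e$ earlier come first, and define*

$$\hat u(o)=\mathbb E_Rf\big(o\mid A^*\cup\{e\in R:o\notin V_e\}\cup\{o'\in O:o'\text{ comes after }o\}\big).$$

*Then $\hat u(o)\le d(o)$ and*

$$\mathbb E_Rf(A^*\cup R\cup O)\le f(A^*)+\Gamma+\sum_o\hat u(o).\tag{7}$$

*Consequently, $\mathbb E_Rf(A^*\cup R)\le1+\Sigma+\Gamma$ and $\sum_o(d(o)-\hat u(o))\le\Sigma+\Gamma$.*

*Proof.* Merge the two orders so that $o$ precedes $e$ exactly when $o\notin V_e$. Add the elements of $R$ and $O$ to $A^*$ from last to first. A sampled $e$ contributes at most $f(e\mid A^*\cup V_e)$, and it is sampled with probability at most $w_e$. An element $o$ contributes $\hat u(o)$ in expectation. This proves (7). The consequences follow from $\sum_o\hat u(o)\le\sum_od(o)\le pC$ and $f(O)=1$. ∎

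We apply Lemma 4 to two lists.

- The *$x$-list* consists of the elements offered in main ticks. Here $V_e=W^0$ on tails, and $V_e$ is the initial witness of the harvest on heads. Let $\Gamma_x$ be its value of $\Gamma$ for $w=x$, and let $m_x=\sum_ex_e\theta_e$ over this list.
- The *$z$-list* consists of all elements in order of closing. For $e\in N_j$, the set $V_e$ is the witness just before pick $j$, meaning the running witness in a heads harvest. In a tails harvest it is the initial witness intersected with $F_{j-1}$. Elements that are never closed come last, with $V_e=\emptyset$. Let $\Gamma_z$ be the part of $\Gamma$ due to exposed elements, for $w=z$. Let $m_z=\sum_ez_eb(e)$, and let $m_z'$ be the same sum over unexposed elements. For this list $\Gamma\le\Gamma_z+m_z'$.

We repeatedly use the following observation. Each random choice in Algorithm 3 is independent of the current state. Therefore the expected sum of any non-negative function of the history and the fresh draws over replicas, or over probes, is $\rho/(1-2\rho)$ times its expected sum over the corresponding main ticks. We call this the *sampling identity*.

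#### The upper bound on the slack

Let $C^{\rm opt}$ be the total price of the optional picks.

**Lemma 5.** *We have $s=O(\delta^{16})$ and $2/3\le p\,\mathbb EC\le2$. Moreover,*

$$\mathbb E\Gamma_x\le s,\quad\mathbb E\Gamma_z\le\frac{2s}\rho,\quad\mathbb Em_z=O(M),\quad\mathbb Em_z'=O(\sqrt\delta),\quad p\,\mathbb EC^{\rm opt}=O(\delta^{16}),$$

*and both $\mathbb E\langle g^x,x\rangle$ and $\mathbb E\langle g^z,z\rangle$ are at most $2$.*

*Proof.* The coin that accepts an offer is independent of the past, of the main draws and of the coins of the analysis. So it is independent of $V_e$, and Lemma 3 gives $\mathbb E\Sigma\ge(\varepsilon/p)\mathbb E\Gamma_x$. In the $z$-list, $V_e$ is determined before the draw. Lemma 3 and the sampling identity, applied to the single elements added by probes, give $\mathbb E\Sigma\ge(\rho\varepsilon/2p)\mathbb E\Gamma_z$.

Apply (1) to the $x$-list one element at a time, from last to first. Together with Lemma 4, this gives

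$$\mathbb E\langle g^x,x\rangle\le1+2s-\mathbb Em_x/M'.\tag{8}$$

For $z$, put $B_j=A_{j-1}\cup(R\cap F_j)$ and $R_j=R\cap N_j$. Then

$$f(R_j\mid B_j)\le f\big(A_{j-1}\cup(R\cap F_{j-1})\big)-f\big(A_j\cup(R\cap F_j)\big)+f(A_j\mid A_{j-1}),$$

and summing gives

$$\sum_jf(R_j\mid B_j)\le f(R).\tag{9}$$

By (1), (9) and Lemma 4,

$$\mathbb E\langle g^z,z\rangle\le1+3s/\rho-\mathbb Em_z/M-M\,\mathbb Em_z'.\tag{10}$$

Comparison with the zero vector shows that the left sides of (8) and (10) are at least $-\varepsilon$. Hence $\mathbb Em_x\le M'(2+2s)$ and $\mathbb Em_z/M+M\,\mathbb Em_z'\le2+3s/\rho$. The acceptance probabilities and the sampling identity give

$$p\,\mathbb EC^{\rm opt}\le\varepsilon\,\mathbb E(2m_x+m_z+pC).$$

We next compare $C$ with $f(A^*)$. Suppose that a harvest has made $j$ picks. By Lemma 1, at most $pj$ elements of $H$ are closed. The marginals of $H$ in greedy order have decreased by at most $j\theta$ in total. So at most $pj/\gamma$ of them have decreased by more than $\gamma\theta/p$, and at most $2pj/\gamma$ elements of $H$ are unusable. The next main draw is independent of the past. By (3), the expected number of main draws that are not added is therefore at most $\gamma/p$ times the expected cost. The same bound holds for repeated draws in Sample.

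An added draw falls short of its price by at most $2\gamma\theta/p$, and an optional pick by at most $\varepsilon\theta/p$. For Sample and for claws, these bounds hold on average over the added set. Thus

$$p\,\mathbb E(C-f(A^*))\le3\gamma\,\mathbb EC+\varepsilon\,\mathbb EC^{\rm opt}.$$

Since $\Sigma=(p+1)f(A^*)-1+p(C-f(A^*))$, assumption (5) yields

$$\varepsilon s\le\gamma+3\gamma p\,\mathbb EC+\varepsilon^2\,\mathbb E(2m_x+m_z+pC).$$

Also $p\,\mathbb EC\le1+s$. Therefore $s=O(\varepsilon M')(1+s)$, so $s=O(\delta^{16})$. The other upper bounds follow by substitution. Finally, $\Sigma\ge0$ and $f(A^*)\le C$ give $(p+1)C\ge1$, so $pC\ge2/3$. ∎

Let $\Theta=\sum_{\text{harvests}}\theta\ell$. The next lemma says that the main draws of harvests carry almost the whole charge $C$.

**Lemma 6.** *We have $p\,\mathbb E\sum_{\rm phases}\tau k=O(1/\delta)$ and $p\,\mathbb E(C-\Theta)=O(\delta)$.*

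*Proof.* A plain phase reduces the level by the factor $1-\delta/p$. By (2), phases with $k<k_0$ contribute at most $\delta/p$ to $\sum\tau k$.

Consider a phase with $k\ge k_0$ that starts at $(A,W)$. Let $\Sigma_0$ be the total slack of its plain version, and let $K$ be the set which that version deletes from $W$. Then $|K|\le pk$. By the definition of slack,

$$f(K\mid A)\ge pk\tau-\delta k\tau-\Sigma_0.$$

Suppose that the phase is exploring, with total cost $L$. If its final level is below $(1-3\delta/p)\tau$, then at most $pL$ elements of $K$ are closed, and the others have marginal below that level. Hence

$$f(K\mid A)\le L\tau+pk\tau-3\delta k\tau+3\delta L\tau,$$

which gives $\delta k\tau\le L\tau+\Sigma_0$.

Each short stage reduces the level by the factor $1-\gamma/p$, so there are at most $5\delta/\gamma$ short stages. If the final level is at least $(1-3\delta/p)\tau$, then at least $T/2$ stages are full, and $L\ge\delta k$. So $\delta k\tau\le L\tau+\Sigma_0$ in both cases.

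Prices in an exploring phase are at least $3\tau/4$, and the plain version is executed with probability $\rho$. Summing gives

$$(1-\rho)\,\delta\,\mathbb E\sum_{k\ge k_0}\tau k\le2\,\mathbb EC+\mathbb E\Sigma/\rho,$$

which proves the first claim.

For the second claim, plain phases contribute $O(\delta/p)$ to $\mathbb EC$. Short stages make at most $5\delta^2k$ picks per phase, so they also contribute $O(\delta/p)$. Full Sample stages and the draws kept from replicas contribute $O(\rho)\mathbb E\Theta$. Lemma 5 bounds the optional picks. ∎

#### Most optimal elements are closed by good draws

We first show that few elements of $U\cap O$ lie outside the draw witness. With sums over all harvests, define

$$\Lambda=\mathbb E\sum\tau p\lambda,\qquad D=\mathbb E\sum\tau\,|(U\cap O)\setminus W^0|,\qquad Y=\mathbb E\sum\tau\,|\{o\in O:o\text{ enters }Q\}|.$$

**Lemma 7.** *We have $\mathbb E\sum\tau|U\cap X\cap O|\le\Lambda+D$. Moreover, $D=O(\delta^3+\delta^{14}\Lambda)$ and $Y=O(\delta^{14}+\delta^{11}\Lambda)$.*

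*Proof.* In the simulated experiment, the elements of $X\cap W^0$ are closed by the picks of $\pi_{t+1}$. Lemma 1 gives $|X\cap W^0|\le p\lambda$, which proves the first claim.

Given the revealed variables $\omega_i$, the actual history is independent of $X$. Unless an estimate fails, an element that enters $U$ therefore belongs to $X$ with conditional probability at least $1/3$. It enters $Q$ with probability $\sigma$. Thus

$$Y\le3\sigma(\Lambda+D)+\varepsilon.\tag{11}$$

Comparison of $x$ with $M'\mathbf 1_O$, together with Lemma 5, gives

$$\mathbb E\sum_{o\in O\text{ offered}}f(o\mid A^*\cup R_o)\le(3+Y)/M'.$$

Consider the elements $o\in O\setminus W^0$ that enter $Q$ during a tails harvest. They are distinct, and each has $d(o)\ge\theta$. Their expected total $\theta$-weight is at least $\sigma D/4$.

If such an element is ineligible, then $d(o)-u(o)\ge\varepsilon\theta/p$. By (6), these elements have expected weight at most $s$. If it is eligible, then it is offered and $o\notin V_o$. In Lemma 4 for the $x$-list, this implies $\hat u(o)\le\mathbb E_Rf(o\mid A^*\cup R_o)$. Therefore

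$$\sigma D/4\le s+\mathbb E(\Sigma+\Gamma_x)+(3+Y)/M'.$$

So $D=O(\delta^3)(1+Y)$. Combining this with (11) proves the lemma. ∎

The next inequality concerns the vector $y$ that the lookahead uses. Learning then transfers it to the unknown optimum.

**Lemma 8.** *We have $\mathbb E\sum\tau\Psi(\mathbf 1_O)\le O(\delta^{14})$.*

*Proof.* Fix the state at the beginning of a full stage $t$, and consider Harvest there. Let $Z$ be its set of optional picks outside replicas. Put

$$g=v_t-v_t(\text{Sample}),\qquad\eta=g+\mathbb E\big[y(U\cap X)-\kappa p\lambda+2p|Z|\big]+3\xi.$$

By the definition of the experiment,

$$v_t(\text{Sample})=\mathbb E[y(X)-\kappa p(\ell+\lambda)].\tag{12}$$

Since Stop is available, (4) shows that every action has expected immediate $y$-reward at most $v_t+2\xi$.

We divide the surprises into four sets:

- $S_0$ comes from tick $0$;
- $S_1$ comes from probes and kept replicas, where the surprise of a probe is defined as for a tick;
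- $S_2$ comes from heavy main ticks $i\ge1$;
- $S_3$ comes from light main ticks $i\ge1$.

Every element of $X$ is eventually marked. It either enters $U$ or is closed before its turn. Hence

$$X\setminus U\subseteq S_0\cup S_1\cup S_2\cup S_3.\tag{13}$$

An element of $S_1$ is unmarked when it is closed. Unless an estimate fails, its conditional probability of lying outside $X$ is then at least $1/3$. So $\mathbb Ey(S_1\setminus X)\ge\mathbb Ey(S_1)/3-\xi$.

Harvest credits both $X\setminus U$ and $S_1\setminus X$. Kept replicas are heavy, so their picks reduce the reward by at most $y(S_1)/6$. Therefore

$$\mathbb E\big[y(X)-y(U\cap X)+y(S_1)/6-\kappa p\ell-2p|Z|\big]\le v_t+3\xi.$$

By (12), this says that $\mathbb Ey(S_1)\le6\eta$. The sampling identity for replicas now gives $\mathbb E[y(S_1)+y(S_2)]\le6\eta/\rho$. The action Start gives $\mathbb Ey(S_0)\le v_t+2p\,\mathbb E|Z|+2\xi$. Substituting these bounds and (12) into (13), we obtain

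$$\mathbb Ey(S_3)\ge p\ell-7\eta/\rho.\tag{14}$$

A light tick with $j\ge1$ optional picks has a surprise of weight at most $24pj$. If it has no optional pick, its surprise is empty or lies in the set $N$ of its usable draw. If that draw is not good, the weight is at most $12p\le12\varepsilon z(N)$. Writing $N^*$ for the set closed during the harvest, we get

$$y(S_3)\le y(G)+24p|Z|+12\varepsilon z(N^*).\tag{15}$$

It remains to sum the numbers $g$. Let $\alpha_1,\dots,\alpha_T$ be the actual actions of an exploring phase, and let $\alpha_{T+1}$ be Finish. The values telescope to

$$\mathbb E\Delta(y)=\mathbb E\sum_{t=1}^{T+1}\big(v_t-v_t(\alpha_t)\big).$$

Every term is at least $-\xi$, and Sample is chosen with probability $\rho$ at each stage. Hence

$$\mathbb E\sum_{\text{harvests}}g\le\big(\mathbb E\Delta(y)+(T+1)\xi\big)/\rho.$$

Together with (14) and (15), this gives

$$\mathbb E\Psi(y)\le\mathbb E\sum_{\text{harvests}}\big(O(p/\rho)|Z|+12\varepsilon z(N^*)\big)+O(T\xi/\rho^2).$$

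Multiply by $\tau$ and sum over the at most $n$ phases. Since $\tau\le\min\{1,2\theta\}$, Lemma 5 bounds the result by $O(\delta^{14})$. Comparison of $y$ with $\mathbf 1_O$ adds at most $\varepsilon$. ∎

**Lemma 9.** *We have $\mathbb E\sum_{\rm harvests}\theta\,|G\cap O|\ge p\,\mathbb EC-O(\delta)$.*

*Proof.* We first bound $\Delta(\mathbf 1_O)$ for an exploring phase. Extend the witness through the simulated Finish by the fixed rule for greedy picks. For the actual stages together with Finish, let $L$ be the total cost and let $K$ be the set deleted from the witness. Let $\zeta_0$ and $\zeta_1$ be the numbers of loose elements at the beginning and at the end.

By Lemma 1, any simulation of $\pi_1$ has $\mathbf 1_O$-reward at most $\zeta_0$. The actual stages and Finish close exactly $\zeta_0+|K|-\zeta_1$ elements of $O$. Let $\nu$ be the number of these that belong to $Q$ after the last stage. All the others are credited. Therefore

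$$\Delta(\mathbf 1_O)\le(pL-|K|)+\zeta_1+\nu+\delta^6pL.$$

We multiply by $\tau$, sum over the exploring phases, and bound the four terms. Note that Finish is a prefix of the plain version of the next phase, which is executed with conditional probability at least $\rho$. All prices involved are at least $\tau/4$.

- By (6), the first term contributes $O(\mathbb E\Sigma/\rho)$.
- For the second term, suppose first that the level after the stages is at least $\tau/2$, and that the next phase is plain. Every element that is loose when Finish stops at $\theta'$ has $u(o)<\theta'\le d(o)$. The range of $\theta'$ has length at least $\delta\tau/(2p)$, and the ranges of different plain phases have disjoint interiors. Integrating over $\theta'$ and using (6) gives the contribution $O(p\,\mathbb E\Sigma/(\rho\delta))$. If instead the level is below $\tau/2$, every loose element has $u(o)<\tau/2$ and $d(o)\ge3\tau/4$. These intervals are disjoint for different such phases, so they contribute $O(\mathbb E\Sigma)$.
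- Each element is closed only once in the actual run, and $\tau$ never increases. So the third term contributes at most $Y+Y/\rho$.
- By Lemmas 5 and 6, the fourth term contributes $O(\delta^5)$.

With Lemma 7, we conclude that $\mathbb E\sum\tau\Delta(\mathbf 1_O)\le O(\delta^5+\delta^9\Lambda)$. The definition of $\Psi$ and Lemmas 7 and 8 now give

$$\begin{aligned}\mathbb E\sum_{\rm harvests}\tau\big(p\ell-|G\cap O|\big)&\le O(\delta^{14})+\frac7\rho\big(D-\delta^6\Lambda\big)+\frac7{\rho^2}\,O(\delta^5+\delta^9\Lambda)\\&\le O(\delta)+\big(O(\delta^5)-7\delta^4\big)\Lambda\;\le\;O(\delta).\end{aligned}$$

In a harvest, $(1-2\delta)\tau\le\theta\le\tau$. Lemma 6 completes the proof. ∎

#### The lower bound on the slack

**Lemma 10.** *We have $s\ge\rho/20$.*

*Proof.* The proof has three steps.

*Step 1: most main ticks contain a claw from $O$.* An unexposed element of $G\cap O$ is ineligible, so $d(o)-u(o)\ge\varepsilon\theta/p$. By (6), these elements have expected total weight at most $s$. Since $\sum_ob(o)\le pC$, Lemma 9 shows that all unexposed elements of $O$ have expected total $b$-weight $O(\delta)$. Comparison of $z$ with $M\mathbf 1_O$ then gives

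$$\mathbb E\sum_{o\in O}r(o)\le\frac1M\big(3+p\,\mathbb EC+M(M+1)\,O(\delta)\big)=O(\sqrt\delta).\tag{16}$$

For the $z$-list, $\mathbb E\Gamma=O(\sqrt\delta)$ by Lemma 5. Consider $o\in G\cap O\cap N_j$ in a heads harvest, and suppose that $o$ is outside the running witness before pick $j$. Lemma 4 for the $z$-list then has $\hat u(o)\le\mathbb E_Rr(o)$, while $d(o)\ge\theta$. By that lemma and (16), such elements have expected total weight $O(\sqrt\delta)$. The coin of a harvest is independent of its running witness, so the same bound holds over all harvests, up to a factor of two.

Now apply Lemma 4 to the $z$-list with the larger sets $V_e=O\cap F_{j-1}$ for $e\in N_j$. This can only decrease $\Gamma$. From here on, $\hat u$ and $\Gamma$ refer to this application. Put $O_j=O\cap F_j$, and recall that $B_j=A_{j-1}\cup(R\cap F_j)$. For every $P\subseteq O\cap N_j$,

$$\mathbb E_Rf(P\mid B_j\cup O_j)\ge\sum_{o\in P}\hat u(o).\tag{17}$$

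For a good main draw, which is pick $j$, let $P_j$ consist of the elements $o\in N_j$ that belong to the running witness before the pick and satisfy

$$u(o)\ge(1-\varepsilon/p)\theta,\qquad\hat u(o)\ge0.99\,\theta,\qquad\mathbb E_Rr(o)\le0.01\,\theta.$$

The elements of $G\cap O$ that fail one of these three conditions have expected total weight $O(\sqrt\delta)$, by (6), Lemma 4 and (16), respectively. Hence Lemma 9 gives $\mathbb E\sum\theta|P_j|\ge p\,\mathbb EC-O(\sqrt\delta)$.

By Lemma 1, $|P_j|\le p$. A main draw that is not good, or that has $|P_j|<q$, falls short of this bound by more than $0.1p$. Since $\Theta\le C$, it follows that

$$\mathbb E\sum_{j:\,|P_j|\ge q}\theta\ge\mathbb EC-O(\sqrt\delta/p).\tag{18}$$

For each such $j$, any $q$-subset $P$ of $P_j$ is a claw. By (17) and the definition of $r$, it has $\mathbb E_RJ_R(P)\ge0.98\,q\theta$.

*Step 2: the selected claw has value outside the remaining optimum.* Define

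$$L_j=f(R_j\mid B_j)-f(R_j\mid B_j\cup O_j)\ge0.$$

For any claw $P$ at pick $j$, we have $J_R(P)=f(R_j\mid B_j)-f(R_j\mid B_j\cup P)$. Therefore

$$\begin{aligned}f(P\mid A_{j-1}\cup O_j)&\ge f(P\mid B_j\cup O_j)\\&\ge f(R_j\mid B_j\cup O_j)-f(R_j\mid B_j\cup P)=J_R(P)-L_j.\end{aligned}\tag{19}$$

To bound the sum of the $L_j$, note that

$$f(R_j\mid B_j\cup O_j)\ge f(O\cap N_j\mid B_j\cup O_j)-\sum_{o\in O\cap N_j}r(o).$$

Sum over all picks of the run, and use (9) and (17). Elements that are never closed have $\hat u(o)=0$. By (7) and (16),

$$\mathbb E\sum_jL_j\le\mathbb E\Big[f(R)-\sum_o\hat u(o)+\sum_or(o)\Big]\le\mathbb Ef(A^*)+O(\sqrt\delta)\le\mathbb EC+O(\sqrt\delta).\tag{20}$$

*Step 3: probes turn this value into slack.* Suppose that a probe at the solution $A$, with draw $a$, adds a claw $P$. Let $W'$ be the final witness of the block. The sets $P$ and $W'\cap N$ are disjoint subsets of $N$, and together they can be added to $A$. Lemma 1, applied to $A\subseteq A+a$, gives $|W'\cap N|\le p-q$. Also $W'\setminus N\subseteq O\cap F(A+a)$. Thus the contribution of $P$ to $\Sigma$ is non-negative and at least

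$$f(P\mid A\cup W')\ge f\big(P\mid A\cup(O\cap F(A+a))\big)-(p-q)\theta.$$

The last expression depends only on the state, the draw $a$ and the fresh sample $R$, so the sampling identity applies to its positive part. The probe maximizes $J_R$. Hence (19) allows us to compare its choice with the claws of Step 1. Using (18) and (20), we obtain

$$\frac{2s}\rho\ge\big(0.98q-(p-q)\big)\mathbb EC-\mathbb EC-O(\sqrt\delta)\ge(0.78p-1)\,\mathbb EC-O(\sqrt\delta).$$

For $p\ge2$, we have $0.78p-1\ge0.28p$. Since $p\,\mathbb EC\ge2/3$, the right side exceeds $0.1$ for small $\delta$. ∎

This completes the proof of Theorem 1. We finally bound the running time.

**Theorem 2.** *On a ground set of original size $n$, the expected number of oracle queries and arithmetic operations is $(pn)^{O(p^2)}$. In particular, it is polynomial for every fixed $p$.*

*Proof.* The direct sum has $p^{O(1)}n$ elements. Apart from its calls to $\pi_{t+1}$, an action takes expected time $(pn)^{O(p)}$, which includes the enumeration of claws. By Hoeffding's inequality, the estimates in (4) and in Algorithm 2 need only $(pn)^{O(1)}$ samples. So $\pi_t$ makes $(pn)^{O(1)}$ calls to $\pi_{t+1}$ in expectation. The depth of this recursion is $T+1=O(p^2)$. The numbers of phases and of runs are $(pn)^{O(1)}$, the latter by Lemma 2. ∎

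## 4 Conclusion

For every fixed $p\ge2$, we gave a randomized $1/(p+1-c)$-approximation algorithm for monotone submodular maximization under a $p$-extendible system constraint, where $c>0$ is an absolute constant. Together with the hardness result of [5], this shows that the optimal saving over the greedy factor is bounded above and below by positive constants. The result is theoretical: we did not optimize $c$, and the running time is polynomial only for fixed $p$. It remains open whether the ratio $1-e^{-1/p}$ can be approached, and whether a constant saving is possible with an exponent independent of $p$.

## References

1. Balkanski, E., Mirzasoleiman, B., Krause, A., Singer, Y.: Learning sparse combinatorial representations via two-stage submodular maximization. In: Proceedings of ICML, pp. 2207–2216 (2016)
2. Berman, P.: A d/2 approximation for maximum weight independent set in d-claw free graphs. Nordic J. Comput. **7**(3), 178–184 (2000)
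3. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**(6), 1740–1766 (2011)
4. Chatziafratis, V., Roughgarden, T., Vondrák, J.: Stability and recovery for independence systems. In: Proceedings of ESA (2017). arXiv:1705.00127
5. Feldman, M., Harshaw, C., Karbasi, A.: Greed is good: near-optimal submodular maximization via greedy optimization. In: Proceedings of COLT (2017). arXiv:1704.01652
6. Feldman, M., Naor, J., Schwartz, R., Ward, J.: Improved approximations for k-exchange systems. In: Proceedings of ESA, pp. 784–798 (2011)
7. Feldman, M., Ward, J.: Submodular maximization over a matroid k-intersection: multiplicative improvement over greedy. arXiv:2602.08473 (2026)
8. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions-II. In: Polyhedral Combinatorics, pp. 73–87. Springer, Heidelberg (1978)
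9. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. **49**, 193–208 (2002)
10. Lee, J., Sviridenko, M., Vondrák, J.: Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res. **35**(4), 795–806 (2010)
11. Lin, H., Bilmes, J.: A class of submodular functions for document summarization. In: Proceedings of ACL, pp. 510–520 (2011)
12. Mestre, J.: Greedy in approximation algorithms. In: Proceedings of ESA, pp. 528–539 (2006)
13. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions-I. Math. Program. **14**(1), 265–294 (1978)
14. Singer, N., Thiery, T.: Submodular maximization over many matroids via ordered local search. arXiv:2607.00843 (2026)
15. Stan, S., Zadimoghaddam, M., Krause, A., Karbasi, A.: Probabilistic submodular maximization in sub-linear time. In: Proceedings of ICML, pp. 3241–3250 (2017)
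16. Ward, J.: A (k+3)/2-approximation algorithm for monotone submodular k-set packing and general k-exchange systems. In: Proceedings of STACS, pp. 42–53 (2012)
17. Yang, R., Gu, S., Gao, C., Wu, W., Wang, H., Xu, D.: A two-stage constrained submodular maximization. In: Proceedings of AAIM, LNCS 11640, pp. 329–340 (2019)
18. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML, pp. 928–936 (2003)
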